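\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Maximum likelihood quantum tomography in high dimensions:\\
exact asymptotic risks for the covariant measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood is the standard reconstruction method in quantum tomography, but its classical theory does not cover low rank states, or sample sizes comparable to the dimension. We determine its exact asymptotic behaviour for the covariant measurement, for states of fixed rank and spectrum, when the dimension $d$ and the sample size $N$ diverge with any fixed limiting ratio. The estimator, which is not told the rank, splits into finitely many spikes and a remainder of vanishing Frobenius norm. The remainder always carries a positive fraction of the trace. A finite system of scalar equations gives the weights and directions of the spikes. It therefore gives the limiting Frobenius, trace-norm, Bures and Hellinger risks, as well as the likelihood ratio. Spikes are present exactly when $\lim N/d>\lambda_1^{-2}$, where $\lambda_1$ is the largest eigenvalue of the state.

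Letting $N/d$ tend to infinity afterwards, we obtain closed formulas, and find that maximum likelihood is strictly more accurate than projected least squares. For $r$ equal eigenvalues the two Frobenius risks are $(6r-4)d/N$ and $(6r+2)d/N$. In the same limit the likelihood ratio statistic is $6rd$ for every spectrum of rank $r$.
\end{abstract}

\section{Introduction}

Since its introduction in quantum tomography \cite{Hradil,Banaszek}, maximum likelihood (ML) has been the usual way of turning measurement counts into a density matrix. Its statistical justification is asymptotic normality, which requires a state of full rank and a sample size much larger than the $d^2-1$ parameters. The states of interest are often of low rank. They lie on the boundary of the parameter space, and for rank $r$ they can be learned from order $r^2d$ separate measurements \cite{KRT,GKKT}. This rate is known to be optimal up to constants \cite{Haah,NayakZhou}. Such bounds do not say what the ML estimator looks like, or how large its error actually is.

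Two works come closest to this question. Scholten and Blume-Kohout \cite{SBK} showed that in fixed dimension ML is asymptotically a projection of a Gaussian matrix, in the metric of the Fisher information. Assuming this metric to be isotropic, they derived an approximate replacement for Wilks' theorem. Acharya, Kypraios and Gu\c{t}\u{a} \cite{AKG} used related random matrix arguments to calculate the asymptotic Frobenius and Bures risks of projected least squares (PLS) for the covariant measurement. They compared ML with the least squares estimators by simulation, and asked what theory should replace asymptotic normality for ML. Finite-sample bounds for ML restricted to pure states were given recently in \cite{YXZ}; that estimator is told the rank.

In this paper we answer the question of \cite{AKG} for the covariant measurement, in the regime where the spectrum is fixed and $N$ is proportional to $d$. No isotropy assumption is made, and every value of the ratio is covered. The result plays the role that \cite{SurCandes} plays for logistic regression. Here, however, there are far fewer samples than parameters, and the estimator is controlled only by the positivity constraint. Exact recovery from noiseless rank-one measurements has been studied in this regime \cite{ASH}, but this does not give estimation errors.

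The paper is organised as follows. Section \ref{sec.qt} describes the model and the error functions.

Section \ref{sec.ml} contains the main result, Theorem \ref{th.main}. If $\rho=\sum_k\lambda_ke_ke_k^*$, then
\[
\Big\|\hat\rho_{\rm ML}-\sum_k x_kv_kv_k^*\Big\|_2\to0,\qquad |e_l^*v_k|^2=m_k\delta_{kl},\qquad \sum_kx_k<1,
\]
where the $v_k$ are orthonormal and the numbers $x_k,m_k$ solve explicit equations. In particular the estimator is never close in trace norm to a state of bounded rank, even when $\rho$ is pure. Theorem \ref{th.small} solves the equations to leading order when $d/N$ tends to zero after $d\to\infty$.

Section \ref{sec.pls} compares ML with PLS in the same limits. The two have the same threshold. For large $N/d$, ML is strictly better for every fixed spectrum. For pure states it gains a factor $4$ in Frobenius risk and an unbounded factor in Bures risk.

Section \ref{sec.proof} proves Theorem \ref{th.main} by constructing an approximate solution of the dual problem. The form of our equations is suggested by the cavity calculation of Javanmard, Montanari and Ricci-Tersenghi \cite{JMRT} for semidefinite relaxations of synchronisation. The construction follows Bolthausen's idea of running an iteration at its fixed point and conditioning on it \cite{Bolthausen,BayatiMontanari}. Applying a Gaussian comparison inequality after such an iteration is an idea of Celentano \cite{Celentano}. What has to be shown for the present problem is that the dual candidate is feasible at \emph{every} sample ratio, and that it determines every maximiser. The scalar calculations are in the appendix.

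\section{Quantum tomography with the covariant measurement}\label{sec.qt}

Let $\mathcal S_d$ be the set of density matrices on $\C^d$. Fix $r\geq1$ and $\lambda_1\geq\dots\geq\lambda_r>0$ with $\sum_k\lambda_k\leq1$. The unknown state is
\begin{equation}\label{eq.state}
\rho=\sum_{k=1}^r\lambda_ke_ke_k^*+\Big(1-\sum_{k=1}^r\lambda_k\Big)\frac{\mathbf 1}{d},
\end{equation}
with orthonormal $e_k$. The case $\sum_k\lambda_k=1$ is that of a general rank $r$ state; otherwise the state contains white noise.

Each of $N$ copies is measured in an independent Haar random basis. The outcomes are independent unit vectors $\psi_i$, with density $d\,\psi^*\rho\psi$ with respect to the uniform measure. An ML estimator is any maximiser over $\mathcal S_d$ of
\[
L(\tau)=\frac1N\sum_{i=1}^N\log\big(d\,\psi_i^*\tau\psi_i\big).
\]
Throughout, $d,N\to\infty$ with
\[
d/N\to\ep\in(0,\infty).
\]
We write $o_P(1)$ for a quantity tending to zero in probability, and $|v|$ for the Euclidean norm. Standard complex Gaussian variables are circular with $\E|\gamma|^2=1$.

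\subsection{Error functions}

As in \cite{AKG}, we use the squared Frobenius distance $\|\hat\rho-\rho\|_2^2$, the trace-norm distance $\|\hat\rho-\rho\|_1$, and the squared Bures and Hellinger distances
\[
D_B^2=2\Big(1-\Tr\sqrt{\sqrt\rho\,\hat\rho\sqrt\rho}\Big),\qquad
D_H^2=2\Big(1-\sum_i\sqrt{\lambda_i(\hat\rho)\lambda_i(\rho)}\Big),
\]
with eigenvalues in decreasing order. These functions are bounded, so convergence in probability implies convergence of the risks, i.e.\ the mean errors. We also consider the likelihood ratio statistic $\mathrm{LR}=2N(L(\hat\rho_{\rm ML})-L(\rho))$.

\section{The maximum likelihood estimator}\label{sec.ml}

\subsection{The fixed point equations}

The unknowns are a probability vector $(x_0,\dots,x_r)$ with $x_0>0$, overlaps $m_1,\dots,m_r\in[0,1]$, and auxiliary parameters $0\leq\chi_1,\dots,\chi_r\leq\chi_0$. We put $n_k=1-m_k$.

Let $t_0=1$, and let $t_1,\dots,t_r$ be independent exponential variables of mean one under $\E_0$. Define
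\[
\E F=\E_0[\pi F],\qquad \pi=1+\sum_{k=1}^r\lambda_km_k(t_k-1),
\]
and write $\pi_1$ for $\pi$ with all $m_k=1$. Let $p=p(t)$ be the unique solution in $(\chi_0,\infty)$ of
\begin{equation}\label{eq.p}
\sum_{j=0}^r\frac{x_jt_j\,p}{(p-\chi_j)^2}=1,\qquad\text{and put}\qquad h_j=\frac1{p-\chi_j},\quad g_j=\chi_jh_j .
\end{equation}
The left side is strictly decreasing in $p$. With $q=\sum_{j\geq0}x_jt_j$, equation \eqref{eq.p} gives
\begin{equation}\label{eq.bounds}
p=\sum_{j\geq0}x_jt_j(1+g_j)^2,\qquad q\leq p\leq q+2\chi_0,\qquad p-\chi_0\geq x_0 .
\end{equation}
Call $k\geq1$ \emph{active} if $x_k>0$. The equations are
\begin{align}
&\E g_0^2=\ep,\qquad \E[ph_0^2]=1; \label{eq.E0}\\
&\E[t_kg_k^2]=\ep n_k,\qquad \E[t_kph_k^2]=1,\qquad \lambda_k\E_0[t_kg_k]=\ep &&\text{for active }k;\label{eq.E1}\\
&\lambda_k\E_0g_0\leq\ep &&\text{for inactive }k.\label{eq.E2}
\end{align}
A \emph{solution} must also have $0<m_k<1$ and $0<\chi_k<\chi_0$ for active $k$, and $m_k=0$, $\chi_k=\chi_0$ for inactive $k$. Since $ph_0^2=h_0+\chi_0h_0^2$, equations \eqref{eq.E0} imply
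\begin{equation}\label{eq.edge}
\E h_0+\ep/\chi_0=1 .
\end{equation}

\subsection{Asymptotic behaviour of ML}

\begin{theorem}\label{th.main}
Consider the covariant measurement of the state \eqref{eq.state}, with $r$ and $\lambda$ fixed and $d/N\to\ep\in(0,\infty)$.
\begin{enumerate}
\item Equations \eqref{eq.E0}--\eqref{eq.E2} have a solution, and all solutions have the same $x$ and $m$. The active indices are those with $\lambda_k\E_0g_0>\ep$, say $k=1,\dots,K$. One has $K=0$ if and only if $\ep\geq\lambda_1^2$.
\item $\max_{\mathcal S_d}L\to\E\log p$ in probability.
\item Let $\hat\rho\in\mathcal S_d$ be an ML estimator, or any estimator with $L(\hat\rho)\geq\max L-o_P(1)$. There are random orthonormal vectors $f_1,\dots,f_K$, orthogonal to $e_1,\dots,e_r$, such that
\begin{equation}\label{eq.main}
\Big\|\hat\rho-\sum_{k=1}^Kx_kv_kv_k^*\Big\|_2=o_P(1),\qquad v_k=\sqrt{m_k}\,e_k+\sqrt{n_k}\,f_k .
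\end{equation}
\end{enumerate}
\end{theorem}

The remaining trace $x_0>0$ is thus spread over a diverging number of vanishing eigenvalues. We now read off the limiting errors for a rank $r$ state, $\sum_k\lambda_k=1$. Sums run over $1\leq k\leq r$.

\emph{Frobenius risk.} The planes spanned by $e_k$ and $f_k$ are mutually orthogonal, so
\begin{equation}\label{eq.frob}
\|\hat\rho-\rho\|_2^2\to\mathcal R_2:=\sum_k\big[(x_k-\lambda_k)^2+2\lambda_kx_kn_k\big].
\end{equation}

\emph{Trace-norm risk.} The traceless matrix $\hat\rho-\rho$ has at most $r$ negative eigenvalues. By Weyl's inequality their sum has the same limit as for $\sum_kx_kv_kv_k^*-\rho$, whose trace is $-x_0$. Hence
\begin{equation}\label{eq.trace}
\|\hat\rho-\rho\|_1\to\mathcal R_1:=x_0+\sum_k\sqrt{(x_k-\lambda_k)^2+4\lambda_kx_kn_k}.
\end{equation}

\emph{Bures and Hellinger risks.} The compression of $\hat\rho$ to the support of $\rho$ tends to ${\rm Diag}(x_km_k)$. With $x^\downarrow$ the decreasing rearrangement of $(x_1,\dots,x_r)$,
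\begin{equation}\label{eq.bures}
D_B^2\to\mathcal R_B:=2-2\sum_k\sqrt{\lambda_kx_km_k},\qquad
D_H^2\to\mathcal R_H:=2-2\sum_k\sqrt{\lambda_kx_k^\downarrow}.
\end{equation}

\emph{Likelihood ratio.} By the law of large numbers $L(\rho)\to\E_0[\pi_1\log\pi_1]$, so
\[
\mathrm{LR}/d\to\mathcal R_{\rm LR}:=\frac2\ep\big(\E\log p-\E_0[\pi_1\log\pi_1]\big).
\]

\subsection{Many samples per dimension}

When $\sum_k\lambda_k=1$ we have $\pi_1=\sum_k\lambda_kt_k$. Put
\[
I_k=\E_0[t_k/\pi_1],\qquad J=\E_0[1/\pi_1].
\]
The constant $J$ is finite for $r\geq2$. For $r=1$ we have $I_1=1$, and we set $1/J=0$.

\begin{theorem}\label{th.small}
Fix a spectrum with $\sum_k\lambda_k=1$. As $\ep\to0$, the limiting errors of ML satisfy
\[
\mathcal R_2\sim\ep\Big(\sum_k\frac2{I_k}+\frac{4r}J\Big),\qquad
\mathcal R_1\sim2\sqrt\ep\,\Big(\frac r{\sqrt J}+\sum_k\sqrt{\frac1J+\frac1{I_k}}\Big),\qquad
\mathcal R_{\rm LR}\to6r,
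\]
\[
\mathcal R_B\sim\mathcal R_H\sim x_0\sim
\begin{cases}2r\sqrt{\ep/J},&r\geq2,\\ \sqrt{8\ep/\log(1/\ep)},&r=1.\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app.small}. Note that $d$ tends to infinity first here, whereas \cite{SBK,AKG} first let $N$ tend to infinity.

The Fisher information for the real or imaginary part of an entry $\rho_{kj}$ with $k\leq r<j$ is $2I_k$. The first term of $\mathcal R_2$ is therefore the Cram\'er--Rao value for known rank, and $4r\ep/J$ is what ML pays for not knowing the rank. This cost is of lower order only for pure states. The relation $\mathcal R_B\sim\mathcal R_H$ accounts, in this model, for the agreement of Bures and Hellinger errors seen in the simulations of \cite{AKG}. Finally, $6rd$ is the low rank value of the isotropic approximation in \cite{SBK}. It is correct for every spectrum, even though the Fisher information is anisotropic and the risks do depend on the spectrum.

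\section{Comparison with projected least squares}\label{sec.pls}

The least squares estimator is $\hat\rho_{\rm LS}=\frac{d+1}N\sum_i\psi_i\psi_i^*-\mathbf 1$. Its Frobenius projection onto $\mathcal S_d$ is $\hat\rho_{\rm PLS}=[\hat\rho_{\rm LS}-a\mathbf 1]_+$, where $a$ makes the trace one \cite{GKKT,AKG}.

\emph{Gaussian form of the data.} We may write $\psi_i=z_i/|z_i|$, where the $z_i^*$ are the rows of
\begin{equation}\label{eq.Z}
Z=[\,S\;\;\Gamma\,]
\end{equation}
in a basis beginning with $e_1,\dots,e_r$. Here $\Gamma$ is an $N\times(d-r)$ standard complex Gaussian matrix. The rows of $S$ are independent of $\Gamma$ and are i.i.d.\ copies of a vector $s\in\C^r$, which has density $\pi_1(|s_1|^2,\dots,|s_r|^2)$ with respect to the standard complex Gaussian law. We have $\max_i\big||z_i|^2/d-1\big|=o_P(1)$, and $\|Z\|\leq C\sqrt N$ with probability tending to one.

The next statement is a consequence of known results on spiked covariance matrices.

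\begin{proposition}\label{prop.pls}
Under the assumptions of Theorem \ref{th.main}, $\hat\rho_{\rm PLS}$ satisfies \eqref{eq.main}, with the sum taken over $\lambda_k>\sqrt\ep$ and with
\[
x_k^{\rm PLS}=\frac{(\lambda_k-\sqrt\ep)^2}{\lambda_k},\qquad
m_k^{\rm PLS}=\frac{\lambda_k^2-\ep}{\lambda_k^2+\ep\lambda_k}.
\]
\end{proposition}

\begin{proof}
In operator norm, $\hat\rho_{\rm LS}+\mathbf 1=Z^*Z/N+o_P(1)$. The conditional law of $Z^*Z$ depends on $S$ only through $S^*S$, and $S^*S/N\to{\rm Diag}(1+\lambda_k)$. So we may replace $Z^*Z/N$ by a Gaussian sample covariance matrix with spikes $1+\lambda_k$.

For that matrix \cite{BBP,Paul,BGN}, each $\lambda_k>\sqrt\ep$ produces an eigenvalue tending to $(1+\lambda_k)(1+\ep/\lambda_k)$, with squared overlap $m_k^{\rm PLS}$. Any fixed number of further eigenvalues tend to $(1+\sqrt\ep)^2$. Repeated $\lambda_k$ cause no difficulty, since by the Schur complement formula the compression of the resolvent to ${\rm span}(e_k)$ has a diagonal limit.

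The distance of the $k$th outlier from the edge is $x_k^{\rm PLS}$, and these distances sum to less than one. Hence $1+a\to(1+\sqrt\ep)^2$. The other eigenvalues of $\hat\rho_{\rm PLS}$ are then uniformly $o_P(1)$ and sum to at most one.
\end{proof}

Formulas \eqref{eq.frob}--\eqref{eq.bures} therefore apply to PLS. For a rank $r$ state and $\ep\to0$ they give
\[
\mathcal R_2^{\rm PLS}\sim(6r+2)\ep,\qquad
\mathcal R_1^{\rm PLS}\sim2\sqrt\ep\Big(r+\sum_k\sqrt{2+\lambda_k}\Big),\qquad
\mathcal R_B^{\rm PLS}\sim2r\sqrt\ep ,
\]
in agreement with the Frobenius and Bures calculations of \cite{AKG}. By Jensen's inequality, $J>1$ and $1/I_k\leq\E_0[t_k\pi_1]=1+\lambda_k$. So for each fixed spectrum and all sufficiently small $\ep$, ML has strictly smaller limiting risk for all three errors. For $r$ equal eigenvalues, $I_k=1$ and $1/J=(r-1)/r$, and the leading terms are as follows.
\begin{center}
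\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
&Frobenius&Bures, $r\geq2$&Bures, $r=1$\\\hline
ML&$(6r-4)\ep$&$2\sqrt{r(r-1)\ep}$&$\sqrt{8\ep/\log(1/\ep)}$\\\hline
PLS&$(6r+2)\ep$&$2r\sqrt\ep$&$2\sqrt\ep$\\\hline
\end{tabular}
\end{center}

\section{A dual certificate for maximum likelihood}\label{sec.proof}

Appendix \ref{app.exist} shows that a solution exists. Appendix \ref{app.id} shows that its active indices are those with $\lambda_k\E_0g_0>\ep$. Fix any solution. Using \eqref{eq.Z} we redefine $L(\tau)=N^{-1}\sum_i\log z_i^*\tau z_i$. This changes $L$ by an $o_P(1)$ term that does not depend on $\tau$.

Let $\gamma\in\C^K$ be standard Gaussian and independent of $s$, and put
\[
\xi_k=\sqrt{m_k}\,s_k+\sqrt{n_k}\,\gamma_k,\qquad t_k=|\xi_k|^2\qquad(k\leq K).
\]
Under the Gaussian reference law, the conditional expectation of the density of $s$ given $\xi$ is $\pi(t)$. So $(t_k)_{k\leq K}$ has the law used in Section \ref{sec.ml}, and $p,h_j,g_j$ become functions of $\xi$. For $\beta\in\C^K$ with $|\beta|\leq1$, let $\mu_\beta$ be the law of
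\begin{equation}\label{eq.mu}
\Big(\xi,\ \sum_{k\leq K}\beta_kh_k\xi_k+\sqrt{1-|\beta|^2}\;h_0\gamma'\Big),
\end{equation}
where $\gamma'$ is an independent standard complex Gaussian variable.

\begin{proposition}\label{prop.cert}
The data can be realised together with i.i.d.\ copies $\xi^{(1)},\dots,\xi^{(N)}$ of $\xi$ and vectors $v_k$ of the form \eqref{eq.main}, so that the following holds. Put $p_i=p(\xi^{(i)})$, $W={\rm Diag}(1/p_i)$ and $G=Z^*WZ/N$.
\begin{itemize}
\item[(a)] $\max L\geq\E\log p-o_P(1)$.
\item[(b)] $\|G\|\leq1+o_P(1)$.
\item[(c)] For a unit vector $v$ let $\beta_k=v_k^*v$. Let $\mathcal W(v)$ be the quadratic Wasserstein distance between $\mu_\beta$ and the empirical law of the pairs $(\xi^{(i)},(WZv)_i)$. For each $a>0$ there is $\vartheta>0$ such that, with probability tending to one, $\mathcal W(v)\leq a$ for all unit $v$ with $v^*Gv\geq1-\vartheta$.
\end{itemize}
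\end{proposition}

We first deduce the theorem, and then prove the proposition in Sections \ref{sec.stab}--\ref{sec.top}.

\subsection{From the certificate to the estimator}

Put $\varrho_i=z_i^*\hat\rho z_i/p_i$, whose average is $\Tr(G\hat\rho)$. Since $\log\varrho\leq\varrho-1-(\sqrt\varrho-1)^2$,
\[
L(\hat\rho)-\frac1N\sum_i\log p_i\leq\Tr(G\hat\rho)-1-\frac1N\sum_i(\sqrt{\varrho_i}-1)^2 .
\]
With (a) and (b), this proves part 2 of the theorem, and shows that
\begin{equation}\label{eq.slack}
\Tr(G\hat\rho)\to1,\qquad\frac1N\sum_i|\varrho_i-1|\to0
\end{equation}
in probability. To prove \eqref{eq.main} we may pass to a subsequence on which these statements, and those of the proposition, hold almost surely for large $d$.

Let $\hat\rho=\sum_jc_jw_jw_j^*$ be the spectral decomposition. Then
\begin{equation}\label{eq.profile}
\sum_jc_j|(WZw_j)_i|^2=\varrho_i/p_i .
\end{equation}
By (b) and \eqref{eq.slack}, for each $\vartheta>0$ the $w_j$ with $w_j^*Gw_j<1-\vartheta$ have total weight tending to zero.

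\emph{There are no further spikes.} Let $Q$ be the projection onto the orthogonal complement of the $v_k$. Suppose that, along a subsequence, some $j$ has $c_j|Qw_j|^2\geq c>0$. Then $\mathcal W(w_j)\to0$. Along a further subsequence, the empirical law in (c) tends to some $\mu_\beta$ with $|\beta|^2\leq1-c$. The second coordinate of this law is unbounded. But \eqref{eq.slack} and \eqref{eq.profile} give $|(WZw_j)_i|^2\leq2/(cx_0)$ for all but $o(N)$ indices $i$, a contradiction. Hence
\[
\|Q\hat\rho\|_2^2=\sum_jc_j^2|Qw_j|^2\leq\max_jc_j|Qw_j|^2\to0 .
\]

\emph{The weights of the spikes.} Let $M$ be a limit point of the matrices $(v_k^*\hat\rho v_l)_{k,l\leq K}$. Multiply \eqref{eq.profile} by a bounded Lipschitz function of $\xi^{(i)}$, average over $i$, and use (c) and \eqref{eq.slack}. As the test function is arbitrary, we obtain for all $\xi$
\[
\sum_{k,l}M_{kl}h_kh_l\,\xi_k\bar\xi_l+(1-\Tr M)h_0^2=\frac1p=\sum_{k\leq K}x_kh_k^2|\xi_k|^2+x_0h_0^2 .
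\]
Setting $\xi=0$ gives $1-\Tr M=x_0$. Cancelling these terms and letting $\xi\to0$ along rays gives $M={\rm Diag}(x_k)$. This proves \eqref{eq.main}.

\emph{Uniqueness and the threshold.} For every solution we have shown that $e_k^*\hat\rho e_k\to x_km_k$ and $e_k^*\hat\rho^2e_k\to x_k^2m_k$. These limits determine $x$ and $m$. If $K=0$, then $g_0$ is constant, and \eqref{eq.p} and \eqref{eq.E0} reduce to $g_0=\sqrt\ep$, $p=(1+\sqrt\ep)^2$. This satisfies \eqref{eq.E2} exactly when $\lambda_1^2\leq\ep$. Theorem \ref{th.main} follows. \qed

\subsection{Stability of the solution}\label{sec.stab}

Define $\Phi_k(\gamma)=g_k\xi_k/\sqrt{\ep n_k}$ for $k\leq K$; these variables also depend on $s$. The law of $(s,\gamma)$ is invariant under multiplying any one pair $(s_k,\gamma_k)$ by a phase. Together with \eqref{eq.E1}, this shows that the $\Phi_k$ are orthonormal in $L^2$. The next lemma is proved in Appendix \ref{app.stab}.

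\begin{lemma}\label{lem.stab}
(i) There is $\varkappa<1$ with the following property. Let $\gamma,\tilde\gamma\in\C^K$ be jointly circular Gaussian and independent of $s$, with standard marginals and a real diagonal cross-covariance. Then
\[
\sum_k\frac{x_kn_k}{\chi_k}\E|\Phi_k(\gamma)-\Phi_k(\tilde\gamma)|^2\leq\varkappa\sum_k\frac{x_kn_k}{\chi_k}\E|\gamma_k-\tilde\gamma_k|^2 .
\]
(ii) For $c\in\C^r$ and $y\in\C^K$ put $\beta_k=\sqrt{m_k}c_k+\sqrt{n_k}y_k$ and $\beta_k^\perp=\sqrt{n_k}c_k-\sqrt{m_k}y_k$, $k\leq K$. There are $c_*>0$ and a linear map $(c,y)\mapsto\kappa\in\C^K$ such that $\ell=\sum_{k\leq r}c_ks_k+\sum_{k\leq K}(y_k\gamma_k+\kappa_k\Phi_k)$ satisfies
\begin{gather}
\E[h_0|\ell|^2]+|\sqrt\ep\,y-\kappa|^2/\chi_0\leq|c|^2+|y|^2-c_*|\beta^\perp|^2,\label{eq.form}\\
h_0\ell=\sum_{k\leq K}\beta_kh_k\xi_k+h_0\sum_{k>K}c_ks_k+O(|\beta^\perp|)\quad\text{in }L^2.\label{eq.null}
\end{gather}
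\end{lemma}

\subsection{A representation of the data}\label{sec.rep}

Fix a small $\eta>0$. Until the end of Section \ref{sec.proof}, $o(1)$ denotes an error that tends to zero in probability as $d\to\infty$ and then $\eta\to0$, uniformly over the unit vectors considered. Constants $C$ do not depend on $\eta$. It suffices to prove Proposition \ref{prop.cert} in this double limit, since one can then let $\eta$ decrease slowly with $d$.

\emph{Causal sequences.} Take independent standard complex Gaussians $\gamma_1,\gamma_2,\dots$ and a further supply of auxiliary ones, all independent of $s$. Call an orthonormal sequence $\varphi_1,\dots,\varphi_D$ in $L^2$ \emph{causal} if $\varphi_j$ depends only on $s$, the auxiliary variables and $\gamma_1,\dots,\gamma_{j-1}$. On its span define a linear isometry by $\mathcal T\varphi_j=\gamma_j$. By Gram--Schmidt, a causal sequence can be extended so that its span contains any finitely many $L^2$ functions of $s$, the auxiliary variables and $\gamma_1,\dots,\gamma_D$.

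Let $X^0\in\C^K$ be auxiliary. Extending the sequence at each step, define
\[
X^{j+1}_k=\mathcal T\Phi_k(X^j).
\]
Each $X^j$ is standard Gaussian and independent of $s$. The cross-covariance of $X^j$ and $X^{j+1}$ is real and diagonal. For $j=0$ it vanishes. The inductive step holds because $\mathcal T$ is isometric and the law of $(s,X^j,X^{j+1})$ is invariant under coordinatewise phases and under complex conjugation. By Lemma \ref{lem.stab}(i), $\Phi(X^j)-\Phi(X^{j+1})\to0$ in $L^2$. Stop at a $j$ for which this norm is at most $\eta$, and define $\xi$ using $X^{j+1}$.

Suppose the sequence now has length $D$. Take a fresh auxiliary variable $\gamma^{\rm aux}$ and append
\[
\varphi_{D+1}=g_0\gamma^{\rm aux}/\sqrt\ep,\qquad\varphi_{D+i+1}=g_0\gamma_{D+i}/\sqrt\ep\quad(1\leq i<n).
\]
The sequence remains causal. It remains orthonormal because $\E g_0^2=\ep$ and each new Gaussian factor is independent of $\xi$ and of the earlier terms. The unit vector $\varphi=n^{-1/2}\sum_{i\leq n}\varphi_{D+i}$ satisfies $\|\varphi-g_0\mathcal T\varphi/\sqrt\ep\|_{L^2}=\sqrt{2/n}$. Take $n=\lceil2/\eta^2\rceil$ and append $n$ such chains. From now on $D$ is the final length, which depends only on $\eta$.

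\emph{Realising the Gaussian matrix.} Take $N$ independent copies of all these variables; we call them the \emph{row variables}. We use the same symbol for a variable and for the vector in $\C^N$ of its copies. On $\C^N$ we write $\langle u,u'\rangle=u^*u'/N$, with norm $\|u\|_N$. Let $u_1,\dots,u_D$ be the Euclidean Gram--Schmidt orthonormalisation of the vectors $\varphi_j$, completed arbitrarily if these are dependent. Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$.

For a fixed unit vector $u$, the matrices $u^*\Gamma$ and $(\mathbf 1-uu^*)\Gamma$ are independent. Rotating the row $u^*\Gamma$ onto the first axis shows that $\Gamma\Gamma^*$ has the same law as $\tilde\Gamma\tilde\Gamma^*$, where
\[
\tilde\Gamma=[\,(\mathbf 1-uu^*)\gamma+\nu u\quad(\mathbf 1-uu^*)\Gamma'\,].
\]
Here $\gamma$ and $\Gamma'$ are standard Gaussian, $\nu$ is distributed as the norm of a row of $\Gamma$, and the three are independent. This is the elementary step of bidiagonalisation \cite{Silverstein}.

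Apply the step to $u_1$, then to $\Gamma'$ and $u_2$, and so on. Causality ensures that $u_j$ is determined before step $j$. Since the law of $\Gamma$ is invariant under right multiplication by unitaries, we may take, in a random basis of ${\rm span}(e_k)^\perp$,
\begin{equation}\label{eq.rep}
\Gamma=[\,P_1\gamma_1+\nu_1u_1,\ \dots,\ P_D\gamma_D+\nu_Du_D,\ P\Gamma'\,],\qquad P=P_D .
\end{equation}
Here $\nu_j^2/d\to1$, and $\Gamma'$ is standard Gaussian and independent of the row variables and the $\nu_j$. By the law of large numbers, the $j$th column is
\begin{equation}\label{eq.col}
\gamma_j+\sqrt\ep\,\varphi_j+o_P(1)\quad\text{in }\|\cdot\|_N .
\end{equation}

Finally, rotate the first $D$ columns by a fixed unitary, and apply the same rotation to the $\gamma_j$ and to the $\varphi_j$. Then \eqref{eq.col} still holds, the $\gamma_j$ are still standard Gaussian and independent of $s$, and the $\varphi_j$ are still orthonormal. By the construction above, the rotation can be chosen so that $\xi_k=\sqrt{m_k}s_k+\sqrt{n_k}\gamma_k$ and
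\begin{equation}\label{eq.approx}
\|\varphi_k-\Phi_k\|_{L^2}\leq\eta\quad(k\leq K),\qquad
\|\varphi_j-g_0\gamma_j/\sqrt\ep\|_{L^2}\leq\eta\quad(K<j\leq K+n).
\end{equation}
Let $f_j\in\C^d$ be the basis vector corresponding to column $j$ of $\Gamma$, and define $v_k$ as in \eqref{eq.main}.

\subsection{Lower bound on the likelihood}

By \eqref{eq.col} and \eqref{eq.approx}, up to errors $C\eta+o_P(1)$ in $\|\cdot\|_N$,
\[
Zv_k=(1+g_k)\xi_k\quad(k\leq K),\qquad Zf_j=(1+g_0)\gamma_j\quad(K<j\leq K+n).
\]
Let $\tau=\sum_{k\leq K}x_kv_kv_k^*+\frac{x_0}n\sum_{j=K+1}^{K+n}f_jf_j^*$. The average of the $n$ variables $|\gamma_j|^2$ is within $\eta$ of one in $L^2$. So \eqref{eq.bounds} gives $N^{-1}\sum_i|z_i^*\tau z_i-p_i|\leq C\eta+o_P(1)$.

Let $\tau'=(1-\sqrt\eta)\tau+\sqrt\eta\,\mathbf 1/d$. With probability tending to one, $|z_i|^2\geq d/2$ for all $i$. The logarithm is $2/\sqrt\eta$-Lipschitz on $[\sqrt\eta/2,\infty)$, so
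\[
L(\tau')\geq\frac1N\sum_i\log p_i-C\sqrt\eta-o_P(1).
\]
This proves (a).

\subsection{Upper bound on the certificate}

Gordon's inequality is stated for real matrices. Appendix \ref{app.gauss} derives the following complex substitute.

\begin{lemma}\label{lem.gauss}
Let $\Gamma'$ be an $N\times d'$ standard complex Gaussian matrix, with $d'/N$ tending to a positive limit. Let $\C^N=\bigoplus_B\mathcal H_B$ be a deterministic orthogonal decomposition into a bounded number of subspaces. Then, uniformly in $u=\sum_Bu_B$,
\[
|\Gamma'^*u|\leq\sqrt{d'}\,|u|+\sum_B\sqrt{\dim\mathcal H_B}\;|u_B|+o_P(\sqrt N)\,|u| .
\]
\end{lemma}

\emph{Discretisation.} Round $1/p$ up to a multiple of $\eta$ and call the result $1/p^\flat$. Define $W^\flat$ and $G^\flat$ accordingly, and put $h^\flat=1/(p^\flat-\chi_0)$. Then $\|G-G^\flat\|=o(1)$, $p^\flat-\chi_0\geq x_0/2$ and $|h^\flat-h_0|\leq C\eta$.

The finitely many values of $p^\flat$ partition the samples into blocks $B$, of sizes $N_B$. Let $\mathcal H_B$ consist of the vectors supported on $B$ and orthogonal to all the $s_k$, $\gamma_j$ and $\varphi_j$. The orthogonal complement of $\bigoplus_B\mathcal H_B$ has dimension bounded in terms of $\eta$. Put
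\[
\mathbb S=\Big\{\textstyle\sum_B\zeta_B:\ \zeta_B\in\mathcal H_B,\ |\zeta_B|^2=N_B\Big\}.
\]
For $u\in\C^N$, let $\zeta(u)\in\mathbb S$ be obtained by rescaling the components $u_B\in\mathcal H_B$ of $u$. If $u_B=0$, choose $\zeta_B$ uniformly at random. Conditionally on the row variables, Lemma \ref{lem.gauss} gives, uniformly for $\|u\|_N\leq C$,
\begin{equation}\label{eq.gordon}
|\Gamma'^*Pu|/N\leq\sqrt\ep\,\|Pu\|_N+\langle u,\zeta(u)\rangle+o(1).
\end{equation}

\emph{The main inequality.} Write a unit vector in the coordinates of \eqref{eq.Z} and \eqref{eq.rep} as $v=(c,y_1,\dots,y_D,y')$. Put $u=W^\flat Zv$, $\zeta=\zeta(u)$ and
\[
b^2=\sum_{j>K}|y_j|^2+|y'|^2,\qquad b\,\zeta'=\sum_{j>K}y_j\gamma_j+|y'|\,\zeta ,
\]
with $\zeta'=\zeta$ if $b=0$. Let $\Pi$ project onto the orthogonal complement of $\varphi_1,\dots,\varphi_K$. By Cauchy--Schwarz,
\[
\sum_{j>K}|y_j||\langle u,\varphi_j\rangle|+|y'|\|Pu\|_N\leq b\|\Pi u\|_N+o(1).
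\]
Since $v^*G^\flat v=2\re\langle u,Zv\rangle-\langle u,p^\flat u\rangle$, equations \eqref{eq.col} and \eqref{eq.gordon} give
\begin{align*}
v^*G^\flat v\leq{}&2\re\Big\langle u,\sum_{k\leq r}c_ks_k+\sum_{k\leq K}y_k\gamma_k+b\zeta'\Big\rangle-\langle u,p^\flat u\rangle\\
&+2\sqrt\ep\sum_{k\leq K}\re\big(y_k\langle u,\varphi_k\rangle\big)+2\sqrt\ep\,b\|\Pi u\|_N+o(1).
\end{align*}
Put $\mathcal E=(\chi_0\|\Pi u\|_N-\sqrt\ep\,b)^2/\chi_0$, and take $\kappa$ from Lemma \ref{lem.stab}(ii). We substitute
\begin{gather*}
2\sqrt\ep\,b\|\Pi u\|_N=\chi_0\|u\|_N^2-\chi_0\sum_{k\leq K}|\langle u,\varphi_k\rangle|^2+\ep b^2/\chi_0-\mathcal E+o(1),\\
2\sqrt\ep\re\big(y_k\langle u,\varphi_k\rangle\big)-\chi_0|\langle u,\varphi_k\rangle|^2\leq2\re\big(\kappa_k\langle u,\varphi_k\rangle\big)+|\sqrt\ep\,y_k-\kappa_k|^2/\chi_0 ,
\end{gather*}
and complete the square in $u$. With $F=\sum_{k\leq r}c_ks_k+\sum_{k\leq K}(y_k\gamma_k+\kappa_k\varphi_k)+b\zeta'$, the result is
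\[
v^*G^\flat v\leq\langle F,h^\flat F\rangle+\frac{\sum_{k\leq K}|\sqrt\ep\,y_k-\kappa_k|^2+\ep b^2}{\chi_0}-\frac{x_0}2\|u-h^\flat F\|_N^2-\mathcal E+o(1).
\]
For \emph{every} $\zeta\in\mathbb S$, the vector $h^\flat\zeta$ is orthogonal to all the $s_k,\gamma_j,\varphi_j$, and $\langle\zeta,h^\flat\zeta\rangle$ is the sample mean of $h^\flat$. The same holds with $(h^\flat)^2$ in place of $h^\flat$. Also, $\sum_{j>K}y_j\gamma_j$ is centred and independent of $(s,\gamma_1,\dots,\gamma_K)$. The law of large numbers and \eqref{eq.approx} therefore give
\[
\langle F,h^\flat F\rangle=\E[h_0|\ell|^2]+b^2\,\E h_0+o(1).
\]
Using \eqref{eq.edge} and \eqref{eq.form}, we conclude that
\begin{equation}\label{eq.key}
v^*G^\flat v\leq1-c_*|\beta^\perp|^2-\frac{x_0}2\|u-h^\flat F\|_N^2-\mathcal E+o(1).
\end{equation}
This proves (b).

\subsection{Vectors near the top of the spectrum}\label{sec.top}

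Let $v^*G^\flat v\geq1-\vartheta$. Each of the three terms subtracted in \eqref{eq.key} is at most $\vartheta+o(1)$. By \eqref{eq.null},
\[
u=\sum_{k\leq K}\beta_kh_k\xi_k+h_0\Big(\sum_{k>K}c_ks_k+b\zeta'\Big)+O(\sqrt\vartheta)+o(1)
\]
in $\|\cdot\|_N$. Up to $o(1)$, the projection $\Pi$ annihilates the first sum and fixes the second term. Thus
\[
\chi_0^2\|\Pi u\|_N^2=\sum_{k>K}|c_k|^2\,\E[g_0^2|s_k|^2]+\ep b^2+O(\sqrt\vartheta)+o(1).
\]
The bound on $\mathcal E$ now forces $\sum_{k>K}|c_k|^2\leq C\sqrt\vartheta+o(1)$. Consequently
\begin{equation}\label{eq.u}
\Big\|u-\sum_{k\leq K}\beta_kh_k\xi_k-\sqrt{1-|\beta|^2}\,h_0\zeta'\Big\|_N\leq C\vartheta^{1/4}+o(1).
\end{equation}
It remains to show that $\zeta$ looks like an independent Gaussian vector, simultaneously for all such $v$.

\emph{The top spectral subspace is small.} Let $E_\vartheta$ be the spectral subspace of $G^\flat$ for $[1-\vartheta,\infty)$, where $2\chi_0\vartheta<\ep$. Delete $\lceil2\chi_0\vartheta N\rceil$ columns of $\Gamma'$ to obtain $\Gamma''$. By Lemma \ref{lem.gauss} and \eqref{eq.edge},
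\begin{align*}
\|\Gamma''^*W^\flat\Gamma''\|/N&\leq\sup_u\Big[2\sqrt{\ep-2\chi_0\vartheta}\,\|u\|_N+2\langle u,\zeta(u)\rangle-\langle u,p^\flat u\rangle\Big]+o(1)\\
&\leq(\ep-2\chi_0\vartheta)/\chi_0+\E h_0+o(1)=1-2\vartheta+o(1).
\end{align*}
The maps $P\Gamma''$ and $\Gamma''$ agree on a subspace of codimension at most $D$. The min-max principle therefore gives $\dim E_\vartheta\leq3\chi_0\vartheta N$, with probability tending to one.

\emph{Concentration.} For $\zeta\in\C^N$, let $\mathcal V(\zeta)$ be the quadratic Wasserstein distance between the empirical law of the rows of $(s,\gamma_1,\dots,\gamma_D,\zeta)$ and the law of $(s,\gamma_1,\dots,\gamma_D,\gamma')$, with $\gamma'$ as in \eqref{eq.mu}.

If $X\in\C^N$ is standard Gaussian, then $\zeta(X)$ is uniform on $\mathbb S$, and
\[
\mathcal V(\zeta(X))\leq\mathcal V(X)+{\rm dist}_{\|\cdot\|_N}(X,\mathbb S).
\]
The right side is $2$-Lipschitz in $\|\cdot\|_N$, and its conditional mean given the row variables is $o_P(1)$. Fix $a'>0$. By Gaussian concentration, for row variables in an event of probability tending to one, a uniform $\zeta\in\mathbb S$ satisfies
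\begin{equation}\label{eq.conc}
\Pr[\mathcal V(\zeta)>a']\leq e^{-Na'^2/16}.
\end{equation}
The exponent does not depend on $\eta$.

\emph{Invariance.} Let $U$ act by independent Haar unitaries on the spaces $\mathcal H_B$, and as the identity on their orthogonal complement. It commutes with $W^\flat$ and $P$, and fixes the first $r+D$ columns of $Z$. Given the row variables, $UZ$ therefore has the same law as $Z$, and it produces the same $G^\flat$. So for any $v$ chosen as a function of $G^\flat$, the vector $\zeta(W^\flat Zv)$ is uniform on $\mathbb S$, conditionally on $G^\flat$ and the row variables.

Choose an $a'$-net of the unit sphere of $E_\vartheta$ with at most $(3/a')^{6\chi_0\vartheta N}$ points. If $\vartheta$ is small in terms of $a'$, then \eqref{eq.conc} and a union bound give $\mathcal V(\zeta)\leq a'$ at every point of the net. Row by row, $(\xi,\zeta')$ is the image of $(s,\gamma_1,\dots,\gamma_D,\zeta)$ under a linear contraction. Its empirical law is therefore within $a'$ of the law of $(\xi,\gamma')$.

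The map in \eqref{eq.mu} is continuous with linear growth and does not depend on $\eta$. By \eqref{eq.u}, $\mathcal W$ is thus as small as we wish on the net, once $a'$ and then $\vartheta$ are small. Finally, $\mathcal W$ is $C$-Lipschitz, and by (b) every unit $v$ with $v^*Gv\geq1-\vartheta^2$ lies within $\sqrt\vartheta+o(1)$ of $E_\vartheta$. This proves (c), and Proposition \ref{prop.cert}. \qed

\section{Conclusions}

For the covariant measurement and a fixed spectrum, we have described the ML estimator exactly when the sample size is proportional to the dimension. A positive fraction $x_0$ of its trace is always used to fit noise. For rank $r$ states and many samples per dimension, this fraction is the Bures risk to leading order, and it accounts for the excess over the Cram\'er--Rao value.

In that limit the results also quantify what is lost by using the faster PLS estimator. For $r$ equal eigenvalues the ratio of the Frobenius risks is $(3r+1)/(3r-2)$, which equals $4$ for pure states and tends to one as $r$ grows.

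The proof uses the unitary invariance of the measurement and keeps the rank fixed. It gives no rate of convergence in $d$, and it does not cover Pauli bases. The fluctuations of the likelihood ratio, which are needed to calibrate confidence regions, are not determined here.

\appendix
\section{Appendix}

\subsection{Identities and a priori bounds}\label{app.id}

Put $\omega_j=x_jt_jph_j^2$, so that $\sum_j\omega_j=1$. Let $\bar g=\sum_j\omega_jg_j\leq g_0$ and $\Lambda_j=\E[t_jph_j^2]$. Differentiating \eqref{eq.p}, and integrating by parts in $t_k$, we obtain respectively
\begin{equation}\label{eq.ibp}
t_k\partial_kp=\frac{p\,\omega_k}{1+2\bar g},\qquad
\E[t_kF]=\E F+\E[t_k\partial_kF]+\lambda_km_k\E_0[t_kF].
\end{equation}

So that the existence proof can use them, the results of this subsection assume less than \eqref{eq.E0}--\eqref{eq.E2}. We assume that $\E g_0^2=\ep$ and $\Lambda_0\leq1$, that there are $K\geq1$ active indices, and that each of them satisfies
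\begin{equation}\label{eq.weak}
0<m_k<1,\quad0<\chi_k<\chi_0,\quad\E[t_kg_k^2]=\ep n_k,\quad\lambda_k\E_0[t_kg_k]=\ep,\quad\Lambda_k\geq\Lambda_0 .
\end{equation}
For active $k$ define the positive numbers $\Delta_k=\chi_0-\chi_k$ and
\begin{align*}
A_k&=\lambda_k\E_0[t_kh_k(1+g_0)],&R_k&=\E[t_kh_k^2(1+g_0)],\\
V_k&=\lambda_k\E_0[t_k|\partial_kg_0|],&U_k&=\E[t_k|\partial_kg_0|].
\end{align*}
Pointwise we have
\begin{equation}\label{eq.point}
g_0-g_k=\Delta_kh_k(1+g_0),\qquad
t_k|\partial_kg_0|=\frac{g_0(1+g_0)\omega_k}{1+2\bar g}=\frac{\chi_0x_kt_kh_k^2(1+g_0)^2}{1+2\bar g}.
\end{equation}
The first identity and an integration by parts give
\begin{equation}\label{eq.AV}
\lambda_k\E_0[t_kg_0]-\ep=\Delta_kA_k,\qquad\lambda_k\E_0g_0-\ep=V_k+\Delta_kA_k .
\end{equation}
In particular $\lambda_k\E_0g_0>\ep$ for active $k$.

Next, $\Delta_k^2R_k=\Delta_k\E[t_kh_k(g_0-g_k)]$ and $\Delta_kh_kg_0=g_0-\chi_0h_k$. Hence
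\[
\Delta_k^2R_k=\E[t_kg_0]-\chi_0\Lambda_k+\ep n_k .
\]
By \eqref{eq.ibp} and \eqref{eq.AV}, $\E[t_kg_0]=\E g_0-U_k+m_k(\ep+\Delta_kA_k)$. Since $\chi_0\Lambda_0=\E g_0+\ep$, we obtain
\begin{equation}\label{eq.star}
m_k\Delta_kA_k=\Delta_k^2R_k+U_k+\chi_0(\Lambda_k-\Lambda_0).
\end{equation}

It follows that $U_k<\lambda_k\E_0[t_kg_0]-\ep$. Also $\E_0[t_kg_0]\leq\E_0g_0$, so with sums over the active indices,
\[
\E g_0=\E_0g_0-\sum_k\lambda_km_k\big(\E_0g_0-\E_0[t_kg_0]\big)\geq\sum_k\lambda_k\E_0[t_kg_0].
\]
Summing the bounds on $U_k$ and using \eqref{eq.point} gives
\begin{equation}\label{eq.sum}
\E\Big[\frac{g_0(1+g_0)(1-\omega_0)}{1+2\bar g}\Big]<\E\big[g_0(1-Kg_0)\big].
\end{equation}

\begin{lemma}\label{lem.apriori}
Under these assumptions $x_0>4\ep^2/(1+2\sqrt\ep)^2$, and $\Delta_k\leq2x_0$ for every active $k$.
\end{lemma}

\begin{proof}
Using $\bar g\leq g_0$ and $K\geq1$ in \eqref{eq.sum} gives $2\E[g_0^3/(1+2g_0)]<\E[g_0\omega_0]$. The right side is at most $\sqrt{\ep x_0}$, because $\E\omega_0^2\leq\E\omega_0=x_0\Lambda_0\leq x_0$. By Cauchy--Schwarz, the left side is at least $2\ep^2/\E[g_0(1+2g_0)]\geq2\ep^2/(\sqrt\ep+2\ep)$. This proves the first bound.

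For the second, \eqref{eq.sum} provides a point $t$ at which $g=g_0$ and $\omega=\omega_0$ satisfy
\begin{equation}\label{eq.onepoint}
(1+g)(1-\omega)<(1-Kg)(1+2\bar g).
\end{equation}
In particular $g<1/K$. Note that $\omega=cg(1+g)$, where $c=x_0/\chi_0$.

If $K\geq2$, the right side of \eqref{eq.onepoint} is at most $1-4g^2$. So $c(1+g)^2>1+4g\geq(1+g)^2$, and $x_0>\chi_0>\Delta_k$.

If $K=1$, put $b=\Delta_k/\chi_0<1$ for the active index $k$. By \eqref{eq.point}, $g_0-g_k\geq bg$, so $\bar g\leq g-(1-\omega)bg$. Then \eqref{eq.onepoint} gives
\[
c(1+g)^2>2g+2b(1-g)(1-\omega).
\]
Suppose $c\leq b/2$. Then $\omega\leq g$, and we get $(1+g)^2>4g+4(1-g)^2$, that is, $3(1-g)^2<0$. Hence $c>b/2$, which is the claim.
\end{proof}

\subsection{Existence of a solution}\label{app.exist}

Let $\delta_*=\min\{1/2,\,4\ep^2/(1+2\sqrt\ep)^2\}$ and $\chi_*=3(\sqrt\ep+\ep)$. Write $\chi_k=\theta_k\chi_0$. Consider the compact convex set on which $x$ is a probability vector with $x_0\geq\delta_*$, $m,\theta\in[0,1]^r$ and $\chi_0\in[0,\chi_*]$. On it define a vector field with components
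\[
x_j:\ \Lambda_j,\qquad m_k:\ \lambda_k\E_0[t_kg_k]-\ep,\qquad\theta_k:\ \ep n_k-\E[t_kg_k^2],\qquad\chi_0:\ \ep-\E g_0^2 .
\]
It is continuous by \eqref{eq.bounds} and dominated convergence. By Brouwer's theorem, the map that adds the field and projects back onto the set has a fixed point. We examine its coordinates in turn.

\begin{itemize}
\item The $\chi_0$ component is positive at $\chi_0=0$. It is negative at $\chi_*$, since \eqref{eq.p} gives $g_0(1+g_0)\geq\chi_0/q$, and $\E q\leq2$. So $\E g_0^2=\ep$.
\item The $\theta_k$ component is nonnegative at $\theta_k=0$. So $\E[t_kg_k^2]\leq\ep n_k$, with equality unless $\theta_k=1$.
\item If $m_k=1$, then $g_k=0$ and the $m_k$ component is negative, which is impossible. So $m_k<1$ and $\theta_k>0$. Moreover $\lambda_k\E_0[t_kg_k]\leq\ep$, with equality if $m_k>0$.
\item We have $\Lambda_k=\max_j\Lambda_j$ for active $k$, and also for $k=0$ if $x_0>\delta_*$. Since $\sum_jx_j\Lambda_j=1$, we have $\Lambda_0\leq1$.
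\end{itemize}

Now $\Lambda_k=\E[t_kh_k]+\E[t_kg_k^2]/\chi_k$, so \eqref{eq.ibp} gives
\begin{equation}\label{eq.Lambda}
\Lambda_k\leq\E h_k+\ep/\chi_k+\E[t_k\partial_kh_k],\qquad\text{with equality if }\theta_k<1 .
\end{equation}
Let $k$ be active, so that $\partial_kh_k<0$. If $\theta_k=1$, then \eqref{eq.Lambda} gives $\Lambda_k<\Lambda_0$, which is impossible. So $\theta_k<1$ and $\E[t_kg_k^2]=\ep n_k$. This says that $\chi_k$ minimises the convex function $\chi\mapsto\E[t_k/(p-\chi)]+\ep n_k/\chi$, with $p$ held fixed, and the minimum is $\Lambda_k$. If $m_k=0$, evaluating this function at $\chi_0$ and using \eqref{eq.ibp} again gives $\Lambda_k<\Lambda_0$. So $m_k>0$, and \eqref{eq.weak} holds.

If some index is active, Lemma \ref{lem.apriori} gives $x_0>\delta_*$; otherwise $x_0=1$. Hence $\Lambda_0=\max_j\Lambda_j=1$, and \eqref{eq.E0} and \eqref{eq.E1} hold.

Let $k$ be inactive, so that $\partial_kh_k=0$. The strictly convex function $\chi\mapsto\E[1/(p-\chi)]+\ep/\chi$ attains its minimum $\Lambda_0$ at $\chi_0$. If $\theta_k<1$, then \eqref{eq.Lambda} would give $\Lambda_k>\Lambda_0$. So $\theta_k=1$, and \eqref{eq.E2} holds. Finally, since $p$ does not depend on $t_k$, setting $m_k=0$ changes none of the equations. \qed

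\subsection{Proof of Lemma \ref{lem.stab}}\label{app.stab}

\emph{Part (i).} Put $a_k=\sqrt{x_k/\chi_k}\,\xi_k$ and $F(a)_k=g_ka_k$, regarded as a map on $\mathbb R^{2K}$. The claim is that $\E|F(a)-F(\tilde a)|^2\leq\varkappa\ep\,\E|a-\tilde a|^2$. By \eqref{eq.ibp}, the Jacobian of $F$ is
\[
\mathsf G-\frac{2p^2}{1+2\bar g}\,ww^T,\qquad\mathsf G={\rm Diag}(g_k),\quad w_k=\chi_kh_k^2a_k .
\]
We have $p^2w^T\mathsf G^{-1}w=\sum_{k\geq1}\omega_k(1+g_k)\leq1+2\bar g$. So the Jacobian lies between $-\mathsf G$ and $\mathsf G$, and its norm is at most $\max_{k\leq K}g_k<g_0$.

Given $s$, the pairs of real coordinates $(a_\mu,\tilde a_\mu)$ are independent Gaussian pairs with equal marginals. Expand $F$ in Hermite polynomials, and use $1-\prod_ic_i\leq\sum_i(1-c_i)$ for correlations $c_i\in[-1,1]$. This gives
\[
\E|F(a)-F(\tilde a)|^2\leq\sum_\mu\E|\partial_\mu F(a)|^2\;\E(a_\mu-\tilde a_\mu)^2 .
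\]
So we may take $\varkappa=\E[\max_{k\leq K}g_k^2]/\ep<1$.

\emph{Part (ii).} By the phase symmetry, different indices $k$ decouple in \eqref{eq.form}. Let $H_k$ be the contribution of index $k$ to the left side minus $|c|^2+|y|^2$. For inactive $k$, \eqref{eq.edge} and \eqref{eq.E2} give
\[
H_k=|c_k|^2(\E h_0+\lambda_k\E_0h_0-1)\leq0 .
\]

Let $k$ be active, and omit it from the notation. Put $\xi^\perp=\sqrt n\,s-\sqrt m\,\gamma$. For any bounded function $F$ of $(t_1,\dots,t_K)$, Gaussian integration over $\xi^\perp$ gives
\[
\E[F|\xi^\perp|^2]=\E F+\lambda n\E_0F,\qquad\E[F\xi\,\overline{\xi^\perp}]=\lambda\sqrt{mn}\,\E_0[tF].
\]
Write $\kappa=\sqrt{\ep n}\,(\sigma-\beta\Delta/\chi)$, with $\sigma$ to be chosen. Then
\[
H=\E\Big[h_0\Big|\beta\frac h{h_0}\xi+\beta^\perp\xi^\perp+\sigma g\xi\Big|^2\Big]
+\frac\ep{\chi_0}\Big|\sqrt n\Big(\beta\frac{\chi_0}\chi-\sigma\Big)-\sqrt m\,\beta^\perp\Big|^2-|\beta|^2-|\beta^\perp|^2 .
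\]
The coefficients of $|\beta|^2$, $2\re\bar\beta\beta^\perp$ and $2\re\bar\beta\sigma$ are
\[
\E[tph^2]-1,\qquad\sqrt{mn}\,\big(\lambda\E_0[th]-\ep/\chi\big),\qquad\E[thg]-\ep n/\chi .
\]
All three vanish by \eqref{eq.E1}. By \eqref{eq.edge} and \eqref{eq.AV}, what remains is
\[
\chi_0H=n(V+\Delta A)|\beta^\perp|^2+2\sqrt{mn}\,\chi A\re(\bar\sigma\beta^\perp)+\chi^2R|\sigma|^2 .
\]
Choose $\sigma=-\sqrt{mn}\,A\beta^\perp/(\chi R)$. Then \eqref{eq.null} holds. By \eqref{eq.star} with $\Lambda_k=\Lambda_0$,
\[
\chi_0H=n|\beta^\perp|^2\Big(V+\Delta A-\frac{mA^2}R\Big)=n|\beta^\perp|^2\,\frac A\Delta\Big(\frac{\Delta V}A-\frac UR\Big).
\]
It remains to show that
\[
\Delta V/A\leq\chi_0x/2<U/R .
\]

By \eqref{eq.point}, $U/(\chi_0xR)$ is a weighted average of $(1+g_0)/(1+2\bar g)$. This exceeds $1/2$, since $\bar g\leq g_0$.

Likewise $\Delta V/(\chi_0xA)$ is a weighted average of $Y/(1+2\bar g)$, where $Y=g_0-g$. By Lemma \ref{lem.apriori}, $Y=\Delta phh_0\leq\Delta ph_0^2\leq2\omega_0$. Also $Y\leq g_0$. Hence $2\bar g\geq2\omega_0g_0\geq Y^2$, and
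\[
\frac Y{1+2\bar g}\leq\frac Y{1+Y^2}\leq\frac12 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem.gauss}}\label{app.gauss}

By unitary invariance we may take the $\mathcal H_B$ to be coordinate subspaces, of dimensions $N_B$. Let $\Gamma_{\mathbb R}$ be a real standard Gaussian matrix of the same size as $\Gamma'$. The Chevet--Gordon inequality \cite{Gordon} states that, for a compact set $T$ of real unit vectors and a standard Gaussian vector $X$,
\[
\E\max_{u\in T}|\Gamma_{\mathbb R}^Tu|\leq\sqrt{d'}+\E\max_{u\in T}X^Tu .
\]
Apply this to $T=\{u:|u_B|=a_B\}$, where $\sum_Ba_B^2=1$. Gaussian concentration and a finite net of vectors $a$ give the real version of the lemma.

Now fix $a$ with positive entries. Put $\Sigma=\sqrt{d'}+\sum_Ba_B\sqrt{N_B}$, and let $\mathsf D$ be the diagonal matrix equal to $(\sqrt{d'}+\sqrt{N_B}/a_B)^{-1}$ on $\mathcal H_B$. By Cauchy--Schwarz,
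\[
\Big(\sqrt{d'}|u|+\sum_B\sqrt{N_B}|u_B|\Big)^2\leq\Sigma\;u^*\mathsf D^{-1}u .
\]
So $\|\mathsf D^{1/2}\Gamma_{\mathbb R}\|\leq(1+o_P(1))\sqrt\Sigma$. By concentration, its $L^{2j}$ norm is at most $(1+o(1))\sqrt\Sigma$ for $j=\lceil\log^2N\rceil$.

Expand both traces below in matrix entries. Every term is nonnegative, and each complex Gaussian moment is at most the corresponding real one. Thus
\[
\E\|\mathsf D^{1/2}\Gamma'\|^{2j}\leq\E\Tr(\Gamma'^*\mathsf D\Gamma')^j\leq\E\Tr(\Gamma_{\mathbb R}^T\mathsf D\Gamma_{\mathbb R})^j\leq d'\,\E\|\mathsf D^{1/2}\Gamma_{\mathbb R}\|^{2j}.
\]
Markov's inequality gives $\|\mathsf D^{1/2}\Gamma'\|\leq(1+o_P(1))\sqrt\Sigma$. If $|u_B|=a_B$ for all $B$, then $u^*\mathsf D^{-1}u=\Sigma$, and so $|\Gamma'^*u|\leq(1+o_P(1))\Sigma$. A finite net of vectors $a$ and the bound $\|\Gamma'\|\leq C\sqrt N$ complete the proof. \qed

\subsection{Proof of Theorem \ref{th.small}}\label{app.small}

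Here all limits are as $\ep\to0$. Write $\delta=x_0$ and $T=\sum_{k\geq1}t_k$.

\emph{Consistency.} By \eqref{eq.edge}, $\chi_0=\E g_0+\ep\leq\sqrt\ep+\ep\to0$. Since $\max L\geq L(\rho)$, Theorem \ref{th.main} gives $\E\log p\geq\E_0[\pi_1\log\pi_1]$. At any limit point of $(x,m)$, the bound $p\leq q+2\chi_0$ then yields
\[
\E_0[\pi_1\log\pi_1]\leq\E_0[\pi\log q]\leq\E_0[\pi\log\pi]\leq\E_0[\pi_1\log\pi_1].
\]
The second inequality is Gibbs' inequality, as $\E_0q=1$. The third is Jensen's, as $\pi$ is a conditional expectation of the density of $s$. Equality in both forces $m_k=1$ and $q=\pi_1$. Hence $m_k\to1$, $x_k\to\lambda_k$ and $\delta\to0$, and all indices are eventually active.

\emph{Orders of magnitude.} The last equation in \eqref{eq.E1} and $h_k\geq1/p$ give $\chi_k=O(\ep)$. Since $x_kt_kh_k^2\leq h_0$, the first equation gives $n_k=O(\ep)$. Thus $\pi=\pi_1+O(\ep)(1+T)$.

Pointwise $h_j\to1/\pi_1$. By Fatou's lemma $\liminf\E h_0\geq1$, so \eqref{eq.edge} gives $\ep=o(\chi_0)$. Lemma \ref{lem.apriori} then gives $\chi_0\leq3\delta$. By \eqref{eq.bounds}, $q/4\leq p-\chi_j\leq7q$, and therefore
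\[
h_j\asymp\frac1{\delta+T},\qquad g_0+\omega_0\leq\frac{C\delta}{\delta+T},\qquad\pi\leq C(\delta+T).
\]
By dominated convergence, $\E_0[t_kh_k]$, $\E[t_kh_k^2]$ and $R_k$ all tend to $I_k$. So
\begin{equation}\label{eq.n}
\chi_k\sim\frac\ep{\lambda_kI_k},\qquad n_k\sim\frac\ep{\lambda_k^2I_k}.
\end{equation}

Put $J_\ep=\E h_0^2=\ep/\chi_0^2$. For $r\geq2$, both $J_\ep$ and $\E_0h_0$ tend to $J$. For $r=1$, both are asymptotic to $\log(1/\delta)$. In either case, for fixed $M$, the region $T\leq M\delta$ contributes $o(J_\ep)$ to both. Under $\E_0$ the variable $T$ is independent of $t/T$. It follows that
\begin{equation}\label{eq.IJ}
\E_0[t_kT/\pi_1]=rI_k,\qquad\sum_kI_k=(r-1+o(1))J_\ep .
\end{equation}

\emph{The trace $x_0$.} Sum \eqref{eq.star} over $k$, and use \eqref{eq.point} and \eqref{eq.AV}. This gives
\[
\E\Big[g_0\,\frac{2\bar g+\omega_0(1+g_0)-g_0}{1+2\bar g}\Big]=\sum_k\big(\lambda_kn_k\E_0g_0+\ep m_k+\Delta_k^2R_k\big).
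\]
By \eqref{eq.IJ}, the right side is $(2r-1+o(1))\chi_0^2J_\ep$. The left side is $\chi_0\E[h_0^2B]$, where
\[
B=\frac{2\bar g/h_0+\delta(1+g_0)^2-\chi_0}{1+2\bar g},\qquad\bar g/h_0\leq\chi_0\omega_0+O(\ep).
\]
We have $|B|\leq C\delta$ everywhere, and $B=\delta-\chi_0+\delta\,(O(1/M)+o(1))$ on $T\geq M\delta$. So the left side is $\chi_0J_\ep(\delta-\chi_0+o(\delta))$, and
\begin{equation}\label{eq.delta}
\delta\sim2r\chi_0=2r\sqrt{\ep/J_\ep}.
\end{equation}
For $r=1$ this gives $J_\ep\sim\frac12\log(1/\ep)$.

\emph{The weights $x_k$.} By \eqref{eq.bounds},
\begin{equation}\label{eq.ppi}
p-\pi=\delta+\sum_l(x_l-\lambda_l)t_l+O(\ep)(1+T)+O(\delta g_0).
\end{equation}
Compare $\E[t_kph_k^2]=1$ with the identity $\E_0[t_kh_k(p-\chi_k)]=1$. This gives $\E_0[t_kh_k(p-\pi)]=O(\ep)$, and hence
\[
\sum_l\big(\E_0[t_kt_l/\pi_1]+o(1)\big)(x_l-\lambda_l)=-\delta\,(I_k+o(1)).
\]
The limiting matrix is positive definite, and its row sums are $rI_k$ by \eqref{eq.IJ}. So $x_l-\lambda_l\sim-\delta/r$. Substituting this, \eqref{eq.n} and \eqref{eq.delta} into \eqref{eq.frob}--\eqref{eq.bures} gives the stated risks.

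\emph{The likelihood ratio.} With $Y=p/\pi-1$,
\[
\tfrac\ep2\mathcal R_{\rm LR}=\E_0[\pi\log\pi-\pi_1\log\pi_1]+(\E_0p-1)-\E[Y-\log(1+Y)].
\]
The first term is $\E_0[(\pi-\pi_1)\log\pi_1]+\E_0[\pi\log(\pi/\pi_1)]$. Integration by parts shows that the first summand is $-\sum_k\lambda_k^2n_kI_k\sim-r\ep$. The second lies between $0$ and $\E_0[(\pi-\pi_1)\log(\pi/\pi_1)]$, which is $o(\ep)$ by dominated convergence.

By \eqref{eq.bounds} and \eqref{eq.E1}, the second term is
\[
\sum_jx_j\E_0[t_j(2g_j+g_j^2)]\sim2r\ep+2\delta\chi_0J_\ep\sim6r\ep .
\]

For the third term, $0\leq\pi(Y-\log(1+Y))\leq(p-\pi)^2/p\leq C\delta^2(1+T)^2/(\delta+T)$. So the region $T\leq M\delta$ contributes $o(\delta^2J_\ep)$. On its complement, $Y=O(1/M)+o(1)$, and \eqref{eq.ppi} gives $p-\pi=\delta\big(1-T/r+(O(1/M)+o(1))(1+T)\big)$. For $r\geq2$, \eqref{eq.IJ} gives $\E_0[(1-T/r)^2/\pi_1]=J/r$. For $r=1$, the same integral over $T\geq M\delta$ is asymptotic to $J_\ep$. Hence the third term is asymptotic to $\delta^2J_\ep/(2r)\sim2r\ep$.

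The total is $(-r+6r-2r+o(1))\ep$, so $\mathcal R_{\rm LR}\to6r$. \qed

\end{document}
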